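# A short convergence proof for a multistep Steffensen-type method, with a corrected hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a corrected form of the semilocal convergence theorem of Amat, Argyros, Busquier, Hernández-Verón and Martínez for a frozen Steffensen-type method with parameter $\alpha$ and $k\ge2$ steps. As stated in their manuscript, the theorem is false. With one additional scalar inequality, we prove it for every $\alpha$ and with the original radius. The inequality is unnecessary for $\alpha\in(-\infty,-3]\cup[-1,0]\cup[1,\infty)$, while for every other $\alpha$ the original statement fails for large $k$. In a degenerate case, the ball containing the iterates must be taken closed.

**Keywords:** Steffensen-type methods, frozen divided differences, semilocal convergence, contraction principle.

**Mathematics Subject Classification:** 65J15, 65H10.

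## 1 Introduction

Steffensen-type methods solve an equation $F(x)=0$, where $F:D\subseteq X\to X$ and $X$ is a Banach space, with divided differences in place of the derivatives of Newton's method. Keeping one divided difference during a cycle of $k$ steps gives the family

$$
\begin{aligned}
x_n^{(1)}&=x_n+\alpha\Gamma_nF(x_n),\\
x_n^{(j+1)}&=x_n^{(j)}-\Gamma_nF(x_n^{(j)}),\qquad 1\le j<k,\\
x_{n+1}&=x_n^{(k)},\qquad n\ge0,
\end{aligned}\tag{1}
$$

where $\alpha\in\mathbb R$ and $\Gamma_n=[x_n,x_n+F(x_n);F]^{-1}$.

Conditions of $\omega$-type on divided differences, which allow nondifferentiable operators, were used by Hernández and Rubio [5]. Frozen $k$-step versions of the methods of Steffensen and Newton were analysed through recurrence relations in [3] and [6], and a related third-order method was studied under centered conditions in [2]. The semilocal result for (1) is Theorem 1 of [1]. Its proof estimates the steps of the first two cycles one by one and then asserts that the sequence is Cauchy. We know of no other proof.

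That theorem cannot be proved at full strength, because its hypotheses do not force the later cycles to contract. For $k\ge2$ we establish the following.

- Its conclusion holds for every $\alpha$ if one inequality, (A.8) below, is added.
- No addition is needed if $\alpha$ belongs to $J=(-\infty,-3]\cup[-1,0]\cup[1,\infty)$. This includes the values $\alpha=\pm1$ that are found most efficient in [1].
- For each $\alpha\notin J$, the uncorrected statement is false for all large $k$.

In the two positive results, the open ball of [1] is replaced by the closed ball when the constant $\lambda$ vanishes. For $k=1$ the original statement already fails for a linear equation, and we prove no convergence result for that case.

Our proof finds the solution first. After its initial step, the first cycle is a chord iteration, so the contraction principle provides a zero $x^*$. A single estimate then controls every later step, and there are no recurrence relations or step lengths to sum. The ingredients are classical. The use of the chord map for existence goes back to Kantorovich [7]. Measuring errors from a known solution is the usual local technique; see [4] for frozen Steffensen-type methods. The residual identity below is also used in [1].

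Section 2 contains the convergence results and Section 3 the counterexamples. We write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls, and abbreviate $[u,v;F]$ to $[u,v]$.

## 2 Semilocal convergence in Banach spaces

Let $k\ge2$, $\gamma_0,\theta,\eta>0$ and $R_0\in(0,\infty]$. Let $\omega_0,\omega:[0,\infty)^2\to[0,\infty)$ be non-decreasing in each variable. The scalar quantities of [1], as functions of a radius $s$, are

$$
\begin{aligned}
b_0&=|1+\alpha|+|\alpha|\gamma_0\,\omega_0(|\alpha|\gamma_0\eta,\eta),\qquad \eta_0=\gamma_0(b_0+|\alpha|)\eta,\\
\gamma&=\gamma_0\max\Big\{b_0,\ \omega_0(s,s+\eta),\ \sqrt{b_0\,\omega_0(\eta_0,(1+|\alpha|\gamma_0)\eta)}\Big\},\\
\delta_0&=\omega_0(s,s+\eta)\gamma^{k-1},\qquad
\gamma_1=\frac{\gamma_0}{1-\gamma_0\omega_0(s,(1+\theta)s)},\qquad \lambda_0=|\alpha|\gamma_1\delta_0,\\
w&=\omega(2s,2s+\delta_0\eta),\qquad b_1=|\alpha|\delta_0+w,\qquad \lambda=\max\{b_1,\gamma_1b_1,\gamma_1w\}.
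\end{aligned}
$$

We evaluate them at a fixed $s=R>0$ and put

$$q=\gamma_1w,\qquad c=|1+\alpha|+|\alpha|q,\qquad \rho=c\,q^{k-1}.$$

Given $x_0\in D$, let $z_0=x_0+F(x_0)$ and $U=D\cap U(x_0,R_0)$. We use the following conditions.

**(A.1)** For all $x,y\in D$, the operator $[x,y]\in L(X,X)$ satisfies $[x,y](x-y)=F(x)-F(y)$.

**(A.2)** $\Gamma_0=[x_0,z_0]^{-1}$ exists, and $\|[x,y]-[x_0,z_0]\|\le\omega_0(\|x-x_0\|,\|y-z_0\|)$ for $x,y\in D$.

**(A.3)** $\|[x,y]-[u,v]\|\le\omega(\|x-u\|,\|y-v\|)$ for $x,y,u,v\in U$.

**(A.4)** $\|\Gamma_0\|\le\gamma_0$, $\|F(x_0)\|\le\eta$, and $\|[x,x_0]\|\le\theta$ for $x\in U$.

**(A.5)** $\gamma_0\omega_0(R,(1+\theta)R)<1$, $\gamma<1$ and $\lambda<1$.

**(A.6)** $R=\Big(|\alpha|\gamma_0+\dfrac{\gamma}{1-\gamma}+\lambda_0+\dfrac{\lambda}{1-\lambda}\Big)\eta$ and $R+\delta_0\eta<R_0$.

**(A.7)** $\bar U(x_0,(1+\theta)R+\eta)\subseteq D$.

**(A.8)** $\rho<1$.

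The hypotheses of [1] imply (A.1)–(A.7), as explained in Remark 1. Condition (A.8) is the correction.

Besides the contraction principle, we need only the Banach lemma [7]: if $\|A^{-1}\|\le\beta$ and $\|M-A\|\le\varepsilon<1/\beta$, then $M$ is invertible and $\|M^{-1}\|\le\beta/(1-\beta\varepsilon)$.

**Theorem 1.** *Let $k\ge2$ and assume (A.1)–(A.8). Then method (1) is well defined. All its points lie in $\bar U(x_0,R)$, and in $U(x_0,R)$ if $\lambda>0$. It converges to a zero $x^*$ of $F$, which is the only one in $\bar U(x_0,R)$, and*

$$\|x_n-x^*\|\le\rho^{\,n-1}\gamma_1\delta_0\eta,\qquad n\ge1.$$

**Proof.** Each step of (1) has the form $u'=u+t\Gamma F(u)$ with $t=\alpha$ or $t=-1$. If $u\in D$ and $F(x^*)=0$, then (A.1) gives

$$u'-x^*=(I+t\Gamma[u,x^*])(u-x^*),\qquad F(u')=(I+t[u',u]\Gamma)F(u),\tag{2}$$

where the second identity requires only $u,u'\in D$. Writing $M=\Gamma^{-1}+(M-\Gamma^{-1})$, we also have

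$$\max\{\|I+t\Gamma M\|,\ \|I+tM\Gamma\|\}\le|1+t|+|t|\,\|\Gamma\|\,\|M-\Gamma^{-1}\|.\tag{3}$$

*The solution.* Put

$$B=\bar U(x_0,R),\qquad \Delta=\sup_{u,v\in B}\|[u,v]-\Gamma_0^{-1}\|,\qquad p=\gamma_0\Delta,\qquad r=\Big(|\alpha|\gamma_0+\frac{\gamma}{1-\gamma}\Big)\eta.$$

By (A.2), $\Delta\le\omega_0(R,R+\eta)$, so $G(u)=u-\Gamma_0F(u)$ has Lipschitz constant $p\le\gamma$ on $B$. For $y=x_0^{(1)}$, relations (2), (3) and (A.2) give $\|F(y)\|\le b_0\eta$, and hence $\|G(y)-y\|\le\gamma\eta$. Thus $G$ maps the ball $\bar U(y,\gamma\eta/(1-\gamma))\subseteq\bar U(x_0,r)$ into itself. Its fixed point $x^*$ in that ball is the only zero of $F$ in $B$.

The points $x_0^{(j)}=G^{j-1}(y)$ lie in the same ball. The last step $e=x_1-x_0^{(k-1)}$ satisfies $\|e\|\le\gamma^{k-1}\eta$, and $F(x_1)=([x_1,x_0^{(k-1)}]-\Gamma_0^{-1})e$. Also, $d=\|x_1-x^*\|$ satisfies $d\le p(\|e\|+d)$. Therefore

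$$\|F(x_1)\|\le\delta_0\eta,\qquad d\le\frac{p}{1-p}\gamma^{k-1}\eta.\tag{4}$$

*The constants.* For $x\in B$, (A.4) gives $\|F(x)-F(x_0)\|\le\theta R$. Taking $x=x^*$ shows that $\|F(x_0)\|\le\theta R$. So, for every $x\in B$, both $x$ and $x+F(x)$ are within $(1+\theta)R$ of $z_0$, and they lie in $D$ by (A.7). From (A.2) and the Banach lemma,

$$\|[x,x+F(x)]^{-1}\|\le\gamma_1\quad(x\in B),\qquad \frac{\gamma_0}{1-p}\le\gamma_1.\tag{5}$$

Moreover, $p\le1/2$. This is clear if $\gamma\le1/2$. Otherwise $R>\eta$, so $z_0\in B$ and (A.3) gives $\Delta\le w$, whence $p/(1-p)\le q<1$.

It follows from (4) and (5) that $d\le\min\{1,\gamma_1\delta_0\}\eta$. Since $c\le1+2|\alpha|$ and $q+\lambda_0=\gamma_1b_1\le\lambda$,

$$qcd\le q(1+2\lambda_0)\eta\le(\lambda+\lambda^2)\eta.\tag{6}$$

By (A.6), the radius $r_1=r+qcd$ then satisfies $r_1+\lambda_0\eta\le R$, with strict inequality if $\lambda>0$.

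*The later cycles.* We show by induction that, for $n\ge1$,

$$\|x_n-x_0\|\le r_1,\qquad\|x_n-x^*\|\le\rho^{\,n-1}d,\qquad\|F(x_n)\|\le\rho^{\,n-1}\delta_0\eta.\tag{7}$$

The case $n=1$ has been proved. If (7) holds for $n$, then $\Gamma_n$ exists by (5), and $x_n+F(x_n)\in U$ by (A.6). Hence (A.3) gives

$$\|\Gamma_n\|\,\|[u,v]-\Gamma_n^{-1}\|\le q\qquad(u,v\in B).\tag{8}$$

The first step of the cycle has length at most $\lambda_0\eta$, so it ends in $\bar U(x_0,r_1+\lambda_0\eta)\subseteq B$. By (2), (3) and (8), it multiplies the error $\|u-x^*\|$ and the residual $\|F(u)\|$ by at most $c$.

Each following step multiplies the error by at most $q$. It therefore ends within $qcd$ of $x^*$, hence in $\bar U(x_0,r_1)$, and so it also multiplies the residual by at most $q$. The whole cycle multiplies both quantities by at most $cq^{k-1}=\rho$. This proves (7) for $n+1$, and the theorem follows. $\square$

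We now identify parameters for which the correction is unnecessary.

**Theorem 2.** *Let $k\ge2$ and $\alpha\in J$. Then the conclusions of Theorem 1 hold under (A.1)–(A.7) alone.*

**Proof.** If $-1\le\alpha\le0$, then $c=1-|\alpha|(1-q)\le1$, so $\rho\le q<1$.

Suppose that $m=|1+\alpha|\ge2$, so that $|\alpha|\ge1$. Condition (A.8) was used only in the induction, which we now run with a smaller constant. If $\|x_n-x^*\|\le d$ and $\|F(x_n)\|\le\delta_0\eta$, then

$$\|x_n+F(x_n)-x^*\|\le(\gamma_1\delta_0+\delta_0)\eta\le(\lambda_0+\lambda)\eta\le R-r.\tag{9}$$

Thus $x_n+F(x_n)\in B$ and $\|\Gamma_n^{-1}-\Gamma_0^{-1}\|\le\Delta$. Consequently (8) holds with $q$ replaced by

$$h=\frac{\gamma_0\min\{w,2\Delta\}}{1-p}\le q.$$

It suffices to show that $\rho'=h^{k-1}(m+|\alpha|h)<1$.

Put $\tau=h^{k-2}$ (with $\tau=1$ if $k=2$), $S=m(1-p)h$ and $T=m|\alpha|p\tau$. Multiplying $b_1<1$ by $m\gamma_0\le\gamma$ gives

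$$S+m|\alpha|p\gamma^{k-1}<\gamma.$$

Since $p\le1/2$, we get $h\le S<\gamma$, and division by $\gamma$ yields $S+T<1$. Since $(1-p)h\le2p$, we have $(1-p)\rho'\le\tau S+hT$. It remains to check that $\tau S+hT<1-p$.

- If $h\le1/2$ and $k\ge3$, then $\tau S+hT\le(S+T)/2<1/2\le1-p$.
- If $h\le1/2$ and $k=2$, then $T\ge2p$, so $S+hT<1-T/2\le1-p$.
- If $h>1/2$, then $1/5<p\le1/2$. Using $\tau\le T/(2p)$, $h\le S/(2(1-p))$ and $ST<1/4$, we obtain
$$\tau S+hT\le\frac{ST}{2p(1-p)}<\frac1{8p(1-p)}\le1-p.$$
The last inequality holds because $8p(1-p)^2-1=(1-2p)(6p-1-4p^2)\ge0$ on $[1/5,1/2]$. $\square$

**Remark 1.** In [1], $\omega_0$ and $\omega$ are continuous, (A.5) is imposed for all $s\le R_0$, and (A.7) has $R_0$ in place of $R$. These are stronger requirements than ours. Condition (A.6) there asks only for $R<R_0$, but the definitions in [1] force $R_0=\infty$. Indeed, let $R^*$ be the supremum of the radii of balls about $x_0$ contained in $D$. The assumption in [1] that $\gamma_0\omega_0<1$ on all of $[0,R^*]\times[0,(1+\theta)R^*]$ gives $R_0\ge R^*$, while its (A.7) gives $R^*\ge(1+\theta)R_0+\eta$.

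Our conditions therefore cover those of [1] and also allow bounded domains. If $|\alpha|\ge1$, then (9) shows that $R<R_0$ suffices even when $R_0$ is finite.

**Remark 2.** We have used $b_1$ as it is defined in [1]. The computation in the proof there uses a different value, $b_1=|1+\alpha|\delta_0+w\lambda_0=c\delta_0$. Theorem 1 holds for this value too, since (6) can be replaced by $qcd\le q\gamma_1b_1\eta\le\lambda^2\eta$. So does the case $-1\le\alpha\le0$ of Theorem 2. Estimate (9) and the case $|1+\alpha|\ge2$ rely on $b_1$ as defined above.

## 3 Counterexamples for equations and systems

All the examples have $D=X$ and $R_0=\infty$, and satisfy the hypotheses in the stronger form of [1].

### 3.1 A scalar equation

Take $X=\mathbb R$, $k=2$, $\alpha=-3/2$, $x_0=26$ and

$$
F(x)=\begin{cases}5x/3,&x\le1,\\ x+2/3,&1\le x\le26,\\ 4x/3-8,&x\ge26.\end{cases}
$$

Use the ordinary difference quotients, with $[x,x]=4/3$. They all lie between $1$ and $5/3$, and $[x_0,z_0]=4/3$. Thus (A.1)–(A.4) hold with

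$$\gamma_0=\tfrac34,\qquad\theta=\tfrac53,\qquad\eta=\tfrac{80}3,\qquad\omega_0\equiv\tfrac13,\qquad\omega\equiv\tfrac23.$$

For every $s$ we find

$$b_0=\tfrac78,\qquad\gamma=\tfrac{21}{32},\qquad\delta_0=\tfrac7{32},\qquad\gamma_1=1,\qquad\lambda=\tfrac{191}{192},$$

so (A.5)–(A.7) hold as well. With the other value of $b_1$ in Remark 2, they hold with $\lambda=2/3$.

The first cycle is $26\mapsto-4\mapsto1$. Then $\Gamma_1=1$, and the next cycle is $1\mapsto-3/2\mapsto1$. Hence $x_n=1$ for all $n\ge1$, although $F(1)=5/3$.

Here $q=2/3$, $c=3/2$ and $\rho=1$. So (A.8) cannot be omitted from Theorem 1, or even weakened to $\rho\le1$.

### 3.2 The range of the parameter

The set $J$ in Theorem 2 cannot be enlarged.

**Theorem 3.** *Let $\alpha\in(-3,-1)\cup(0,1)$. For every sufficiently large $k$, there are an operator on $\mathbb R^2$, a divided difference and a starting point that satisfy the hypotheses of [1], but for which (1) does not converge to a solution.*

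**Proof.** Put $m=|1+\alpha|$, so that $m<2$ and $m+|\alpha|>1$. Fix $\ell\in(1,2)$ and $\varepsilon\in(0,1/3)$ with $(1+\varepsilon)(m+|\alpha|\varepsilon)<\ell$. Let $\varphi(\sigma)=\sigma^{k-1}(m+|\alpha|\sigma)$, and define $q_k\in(0,1)$ by $\varphi(q_k)=1$. As $k\to\infty$, we have $q_k\to1$ and, taking logarithms,

$$k(1-q_k)\to\log(m+|\alpha|)>0.\tag{10}$$

In the Euclidean plane take $F(\xi,\zeta)=\ell(-\zeta,\xi)$, $x_0=(1,0)$ and

$$[x,y]=\ell\begin{pmatrix}0&-1\\(1+\sigma)^{-1}&0\end{pmatrix},$$

where

- $\sigma=\varepsilon$ if $(x,y)=(x_0,z_0)$;
- $\sigma=q_k$ if $x=(\xi,0)$ with $|\xi|\le1/10$ and $y=x+F(x)$;
- $\sigma=0$ otherwise.

Whenever $\sigma\ne0$, the first coordinate of $x-y$ vanishes, so (A.1) holds. A cycle starting on the first axis multiplies the point by $(1+\alpha+\alpha\sigma)(-\sigma)^{k-1}$, which has modulus $\varphi(\sigma)$. For large $k$ it follows that $\|x_n\|=\varphi(\varepsilon)\in(0,1/10]$ for all $n\ge1$. The only zero of $F$ is the origin, so the method does not converge to a solution.

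To verify the remaining hypotheses, take $\eta=\theta=\ell$, $\gamma_0=(1+\varepsilon)/\ell$ and $\omega\equiv\ell q_k/(1+q_k)$. The pairs with $\sigma=q_k$ satisfy $\|y-z_0\|\ge\ell':=\frac9{10}\sqrt{1+\ell^2}>\ell$. Set

$$\omega_0(s,t)=\frac{\ell\varepsilon}{1+\varepsilon}\quad(t\le\ell),\qquad\omega_0(s,t)=\frac{\ell}{1+\varepsilon}-\frac{\ell}{1+q_k}\quad(t\ge\ell'),$$

and interpolate linearly in between. For large $k$ this function is non-decreasing, $\gamma_0\omega_0<1/2$, and (A.2)–(A.4) hold.

Since $b_0=m+|\alpha|\varepsilon$, we have $\gamma\le g:=\max\{1/2,\gamma_0b_0\}<1$, where $g$ does not depend on $s$ or $k$. Also $\delta_0\le g^{k-1}$ and $\gamma_1\le(1+q_k)/\ell<2$. By (10), for large $k$ and all $s$,

$$\lambda\le\max\{\ell/2,q_k\}+2|\alpha|g^{k-1}<1.$$

Finally, the right side of the equation in (A.6) is a continuous function of $s$ that is bounded above and bounded away from zero. It therefore has a smallest positive fixed point $R$. $\square$

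### 3.3 Two limiting cases

In both of the following examples, $X=\mathbb R$, $x_0=1$ and $\omega_0=\omega=0$.

For $F(x)=x$, $\alpha=-1$, $k\ge2$ and $\gamma_0=\eta=\theta=1$, we get $\gamma=\lambda=0$, $R=1$ and $x_1=0\notin U(x_0,R)$. Thus the closed ball is needed when $\lambda=0$.

For $F(x)=3x$, $\alpha=1$, $k=1$, $\gamma_0=1/3$ and $\eta=\theta=3$, we get $\gamma=2/3$ and $\lambda=0$, but $x_n=2^n$. Thus Theorem 2 does not extend to $k=1$.
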